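# Optimal Exact Conditioning of Sum-Product Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Saad, Rinard and Mansinghka proved that sum-product expressions are closed under conditioning on events of positive probability. We determine how large the conditioned expression must be. Let the prior have size $s$, and let the event be a union of $m$ boxes in $h$ variables, or the complement of such a union. We construct an exact posterior of size $O(s\,m^{h/2})$ for every fixed $h\ge3$, halving the exponent of the original construction. We also construct one of size $O(3^m s)$ for any $h$. Both bounds are optimal up to constant factors when $s$ is large enough in terms of $m$. These lower bounds are unconditional and allow arbitrary sharing, weights and leaf distributions. When the posterior's leaves are truncations of the prior's leaves, the first bound is optimal up to a factor $\log^h m$ for every $s\geq 2h+3$, even for unions of boxes.

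## 1 Introduction

An exact inference system is most useful when its posteriors have the same form as its priors, so that they can be queried and conditioned again. The language SPPL of Saad, Rinard and Mansinghka [15] achieves this with *sum-product expressions* (SPEs), an extension of sum-product networks [13]. Their main theorem [15, Thm. 4.1] states that an SPE conditioned on an event of positive probability is again an SPE.

Every later query pays for the size of this posterior, which the theorem does not bound. Its proof splits an event with $m$ clauses over $h$ variables into at most $(2m-1)^h$ disjoint boxes [15, Prop. D.6]. This gives size $O(s(2m-1)^h)$ from a prior of size $s$. A linear bound is given for a single conjunction [15, Thm. 4.3].

**Our Work.** We strengthen the closure theorem with size and time bounds, and prove that the bounds cannot be improved. The worst-case factor by which conditioning enlarges an SPE is

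$$\Theta_h\big(m^{h/2}\big)\ \text{ for fixed } h\ge3,\qquad\qquad \Theta(3^m)\ \text{ for unrestricted } h.$$

The worst case ranges over all priors and over unions of $m$ boxes and their complements. Both kinds of event arise in SPPL, where an if-else statement is translated by conditioning on the test and on its negation.

**Trade-offs.** The lower bounds that match up to constant factors use large priors. For unions of boxes alone, they match only when $h$ is fixed and even. A second lower bound covers small priors and unions in every fixed dimension $h\ge3$. It loses a factor $\log^h m$ and assumes that the posterior's leaves are truncations of the prior's leaves, as they are in [15] and in our algorithms. We do not treat events of probability zero.

**Key contributions.**

- **A closure theorem with optimal size** (Sec. 4). The $m^{h/2}$ algorithm adapts Chan's recursion for Klee's measure problem [6] to arbitrary SPEs, including those with transformed variables. The $3^m$ algorithm extends linear-time conditioning to any constant number of clauses.
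- **Matching lower bounds** (Sec. 5.1). For any event on a grid, we build a prior that turns the nonnegative tensor rank of the event into a multiplicative increase in size.
- **Lower bounds for simple priors** (Sec. 5.2). The exponent $h/2$ is already necessary for independent variables conditioned on a union of boxes, even with a constant error in total variation.

## 2 Overview

Two examples show where the saving comes from and why it stops at $h/2$.

### 2.1 A Union of Slabs

Let $x_1,\dots,x_h$ be independent standard normals. Let $C$ be a union of $k$ disjoint closed bounded intervals of positive length, and let $U$ be the event that some $x_i$ lies in $C$. Then $U$ is a union of $m=hk$ boxes.

Every partition of $U$ into boxes, even up to null sets, has at least $k^h$ parts. Indeed, the distributional derivative $\partial_1\cdots\partial_h$ of $\mathbf 1_U=1-\prod_i(1-\mathbf 1_C(x_i))$ has $(2k)^h$ point masses, and each box contributes at most $2^h$. So the exponent $h$ in [15] is attained by any method that partitions the event into boxes.

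However, $U$ is the disjoint union of just $h$ *product sets*, namely $\{x_1,\dots,x_{i-1}\notin C,\ x_i\in C\}$ for $1\le i\le h$. Conditioning on a product set needs one copy of the prior, with sums in place of its leaves. Our algorithm applies this observation recursively and shares those sums.

### 2.2 A Cycle of Constraints

Let $x_1,x_2,x_3\in[0,q^2)$, and write $\lfloor x_i\rfloor=qa_i+b_i$ with $0\le a_i,b_i<q$. The event

$$b_1=a_2,\qquad b_2=a_3,\qquad b_3=a_1$$

is the complement of a union of $O(q^2)$ boxes. It consists of $q^3$ unit cells, and no product set inside it meets two of them. This is the classical obstruction to monotone matrix multiplication [16], and it gives the exponent $3/2$.

Longer cycles have small SPEs under independent priors, because the variables can be grouped along the cycle. In Sec. 5.1 we choose a prior that makes this grouping too expensive.

## 3 Sum-Product Expressions and Events

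We recall the part of the calculus of [15] that we need. Write $[n]=\{0,\dots,n-1\}$.

**Outcomes.** Variables take real or string values. Fix a total order on outcomes that extends the order of the reals and puts strings last. An *interval* is a convex set in this order.

**Events.** A *box* is a conjunction of constraints $x_i\in J_i$, where each $J_i$ is an interval. A *positive $(m,h)$-event* is a union of at most $m$ boxes that together mention at most $h$ variables. A *negative $(m,h)$-event* is the complement of a positive one. An *$(m,h)$-event* is either.

Every event of [15] can be written as a positive event. The parameter $m$ is then the number of clauses in its solved disjunctive normal form, with finite and cofinite sets expanded into intervals. The prior may have many variables that the event does not mention.

**Sum-Product Expressions.** An SPE $S$ is a rooted directed acyclic graph. Each node $v$ denotes a probability measure $\mu_v$ on a set of variables, its *scope*.

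- A *leaf* has one base variable with a primitive distribution, truncated to an interval. Its scope may also contain transforms of the base variable. We write distributions on strings as sums of point masses.
- A *sum* is a mixture of children with equal scopes.
- A *product* is the product measure of children with disjoint scopes.

We write $\mu_S$ for the measure at the root. The *size* $|S|$ counts nodes and edges. An *SPE for a measure* has the same variables as that measure and denotes it exactly. We say that $S'$ *inherits its leaves* from $S$ if every leaf of $S'$ is a leaf of $S$ truncated to an interval.

**Transformations.** An SPE has *monotone leaves* if each transform is monotone on the interval of its leaf. This is automatic when there are no transformed variables. All transforms in [15] have finitely many monotone pieces, so splitting the leaves once, independently of the event, puts any SPE in this form. We measure the prior after this step.

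**Cost.** Arithmetic, comparisons and evaluations of primitive distribution functions have unit cost. Time bounds exclude computing the preimages of the event's endpoints at the leaves, which is done by the solver of [15].

## 4 Conditioning Sum-Product Expressions

Our main theorem gives the conclusion of [15, Thm. 4.1] together with bounds on the result.

**Theorem 4.1 (Closure under conditioning with optimal size).** *Let $S$ be an SPE of size $s$ with monotone leaves, and let $e$ be an $(m,h)$-event with $\mu_S(e)>0$. There is an algorithm that returns an SPE $S'$, inheriting its leaves from $S$, such that*

$$\mu_{S'}(e')=\frac{\mu_S(e\cap e')}{\mu_S(e)}\qquad\text{for every event } e'.$$

*The size of $S'$ and the running time can be bounded by either of the following:*

*(a) $O_h(s\,m^{h/2})$, if $h\ge3$;*

*(b) $O(3^m s)$, with an absolute constant.*

The proof is in Appx. A.

**Remark 4.2.** For $h=2$, the proof of (a) gives $O(sm\log 2m)$. Part (b) holds for every Boolean combination of $m$ boxes.

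## 5 Lower Bounds

### 5.1 Unrestricted Posteriors

Let $e\subseteq[0,N)^h$, with $N\ge2$, be a nonempty union of unit cells, and let $T:[N]^h\to\{0,1\}$ be its indicator. Partition the variables into three nonempty groups $G_1,G_2,G_3$. The *nonnegative rank* $\operatorname{rk}_+(T)$ is the least number of terms in a decomposition

$$T(c)=\sum_j f_{j,1}(c_{G_1})\,f_{j,2}(c_{G_2})\,f_{j,3}(c_{G_3}),\qquad f_{j,g}\ge0.$$

**Theorem 5.1 (Rank forces growth).** *Let $\rho$ be an integer with $1\le\rho\le\operatorname{rk}_+(T)$, and let $s\ge10(hN\rho)^2$. There is an SPE $S$ of size at most $s$, with uniform leaves and $\mu_S(e)>0$, such that every SPE for $\mu_S(\cdot\mid e)$ has size at least $\rho s/40$.*

Suitable events now show that both parts of Thm. 4.1 are optimal.

**Theorem 5.2 (Optimality).** *In each case below, there are a prior of size at most $s$ with uniform leaves, and an event of positive probability, such that every SPE for the posterior satisfies the stated size bound.*

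*(a) Let $h\ge3$, $m\ge8h$ and $s\ge10h^2m^{h+2}$. A negative $(m,h)$-event requires size $\Omega_h(s\,m^{h/2})$. A positive one requires size $\Omega_h(s\,m^{\lfloor h/2\rfloor})$.*

*(b) Let $m\ge1$ and $s\ge360\,m^2 9^m$. A negative $(m,3m)$-event requires size at least $3^ms/40$. A positive one requires size at least $(2^m-1)s/40$.*

Both theorems are proved in Appx. B.

### 5.2 Mixtures of Independent Variables

The next result needs no relation between $s$ and $m$, and it treats positive events in odd dimensions as well.

**Theorem 5.3.** *Fix $h\ge3$. For all sufficiently large $m$ and every $s\ge2h+3$, there are a mixture $S$ of product distributions with $|S|\le s$, and a positive $(m,h)$-event $e$, with the following property. Every SPE for $\mu_S(\cdot\mid e)$ that inherits its leaves from $S$ has size*

$$\Omega_h\!\left(\frac{s\,m^{h/2}}{\log^h m}\right).$$

*The same holds for the complement of $e$. For $s=2h+3$, the prior is a single product, and the bound also holds for approximations within total variation distance $2^{-\binom h2-4}$.*

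The proof is in Appx. C. An argument about supports cannot prove this theorem for positive events: mixing the $m$ single-box posteriors gives an SPE of size $O(sm)$ with the correct support. We instead exhibit a statistic that is biased under the posterior and show that small expressions cannot reproduce the bias.

## 6 Related Work

**Exact Conditioning.** The closure theorem and the calculus are due to Saad, Rinard and Mansinghka [15]. Jacobs [8] and Saad [14] study conditioning on observations of probability zero, which is a separate question from size. The construction for Thm. 4.1(b) is a form of the standard product of compatible circuits [18], arranged to cost $3^m$.

**Unions of Boxes.** Overmars and Yap [12] obtained the exponent $h/2$ for computing the volume of a union of boxes, and Chan [6] obtained time $O(m^{h/2})$. The recursion and the weights in Lemma A.1 are Chan's. We add the conversion into a shared, subtraction-free expression for an arbitrary prior. Superlinear polynomial time lower bounds for volume computation are conditional, as in [7], or concern restricted algorithms, such as geometric resolution [1].

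**Factorized Representations.** The closest earlier lower bound is that of Berkholz and Vinall-Smeeth [3, Thm. 7]; see [4] for general joins. Using random graphs, they show that union-product circuits for the $h$-cliques of an $m$-edge graph can require size $\Omega(m^{h/2}/\log^{3h-1}m)$. In our terms, this is a support bound for a negative event under a single product prior. Thm. 5.3 also uses random graphs. It adds positive events, approximation and the factor $s$, and reduces the logarithmic loss (Remark C.3). Thm. 5.2 has no logarithmic loss.

**Knowledge Compilation.** Decomposing a monotone circuit along its parse trees is a standard technique [5, 9, 10]. Recent papers prove superpolynomial and exponential lower bounds for compiling DNF formulas into deterministic decomposable circuits [11, 17], and for negating such circuits [2]. Those results concern a growing number of Boolean variables and do not determine the exponents studied here. The statistic in Appx. C is the parity of the number of satisfied clauses, which Mengel and Vinall-Smeeth [11] use in their discrepancy argument.

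## 7 Conclusion

Conditioning on $m$ boxes or their complement enlarges an SPE by a worst-case factor of $\Theta_h(m^{h/2})$ in fixed dimension $h\ge3$, and $\Theta(3^m)$ in unrestricted dimension.

Two gaps remain if only positive events are allowed and the posterior may use arbitrary leaves. For odd $h$, the exponent lies between $(h-1)/2$ and $h/2$. For unrestricted $h$, the base lies between $2$ and $3$.

## A Algorithms for Conditioning

Two conventions are used throughout the appendices.

First, products may be made binary. This multiplies the size by at most three, and the number of resulting product nodes is at most the original number of edges.

Second, we allow *unnormalized* expressions. Their leaves are unnormalized restrictions to intervals, their sum weights are arbitrary nonnegative numbers, and an empty sum denotes zero. To normalize, compute all masses bottom-up, delete the nodes of mass zero, and make each sum weight proportional to its old value times the mass of the child. This takes linear time and does not increase the size. So for Thm. 4.1 it suffices to represent the restriction of $\mu_S$ to $e$.

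### A.1 Partitioning an Event into Product Sets

A *cut* of an axis divides it into a lower set and an upper set. Each interval is bounded by at most two cuts. A finite set $K$ of cuts divides each axis into *$K$-intervals*. A *$K$-restriction* of a product set $L=\prod_iL_i$ is obtained by intersecting each factor $L_i$ with a union of $K$-intervals.

**Lemma A.1.** *Let $U$ be a union of $m$ boxes in $h\ge3$ variables. In time $O_h(m^{h/2})$ one can build a rooted tree of calls, each with at most two children. Each call $\nu$ has a set of cuts $K_\nu$, has an implicitly represented product set $L_\nu$, and emits at most $h+1$ product sets. The following hold.*

1. *At the root, $L_\nu$ is the whole space. At every call, the emitted sets and the sets $L_{\nu'}$ of the children $\nu'$ are $K_\nu$-restrictions of $L_\nu$, and they partition $L_\nu$.*
2. *Each emitted set is contained in $U$ or disjoint from $U$, and is labeled accordingly.*
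3. *$K_{\nu'}\subseteq K_\nu$ for every child $\nu'$ of $\nu$.*
4. *$\sum_\nu(1+|K_\nu|)=O_h(m^{h/2})$.*

*Proof.* A call receives a box $\Gamma$, a product set $L\subseteq\Gamma$, and a list $\mathcal B$ of the original boxes such that $U\cap L=(\bigcup\mathcal B)\cap L$. Its set $K_\nu$ consists of the cuts bounding the boxes in $\mathcal B$. Initially $\Gamma$ and $L$ are the whole space, and $\mathcal B$ contains all the boxes.

*Simplifying.* Discard the boxes disjoint from $\Gamma$. Call a remaining box $B$ a *slab in direction $i$* if $\Gamma_j\subseteq B_j$ for all $j\ne i$, and assign each slab one such direction. Let $C_i$ be the union of the intervals $B_i$ over the slabs assigned to $i$, and put $L_i'=L_i\setminus C_i$. Emit the sets

$$L_1'\times\dots\times L_{i-1}'\times(L_i\cap C_i)\times L_{i+1}\times\dots\times L_h\qquad(1\le i\le h).$$

They lie in $U$ and partition $L\setminus L'$, where $L'=\prod_iL_i'$. Now discard the slabs. On $L'$, the set $U$ agrees with the union of the surviving boxes. If none survive, emit $L'$, which is disjoint from $U$, and stop.

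*Splitting.* A cut on axis $i$ is *inside* $\Gamma$ if it separates two points of $\Gamma_i$. A *ridge* of a surviving box is a pair of its bounding cuts that lie on different axes and are both inside $\Gamma$. Every surviving box has at least one ridge and at most $2h^2$.

At depth $t$, give axis $i$ the number $r(i)\in\{1,\dots,h\}$ with $r(i)\equiv i-t\pmod h$. A ridge on axes $i,j$ has weight $2^{(r(i)+r(j))/h}\in[1,4]$.

Consider the ridges involving the axis numbered $1$. Split $\Gamma$ at a weighted median of their cuts on that axis, so that at most half their weight lies strictly on either side. Recurse on each part $\Gamma'$, with the set $L'\cap\Gamma'$ and the surviving boxes. If there are no such ridges, make a single recursive call with $\Gamma'=\Gamma$. Properties 1–3 hold by construction.

*Counting.* Every ridge of a child is a ridge of its parent. The weight of a ridge that avoids the axis numbered $1$ is multiplied by $2^{-2/h}$ in the child. The weight of any other ridge is multiplied by $2^{(h-2)/h}$, but each child retains at most half of these ridges by weight. So the total weight in a child is at most $2^{-2/h}$ times that in its parent.

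The weight at the root is at most $W=8h^2m$. A call at depth $t$ therefore has at most $W2^{-2t/h}$ surviving boxes, and it has children only if $t\le(h/2)\log_2W$. The total length of all input lists is at most

$$m+\sum_{0\le t\le(h/2)\log_2W}2^{t+1}\,W2^{-2t/h}=O(W^{h/2}),$$

because the ratio $2^{1-2/h}$ is at least $2^{1/3}$. Every call has a nonempty list, so property 4 follows. For $h=2$ the same sum is $O(m\log 2m)$.

Sort the cuts once at the root. Each call then takes time $O_h(|\mathcal B|)$, with its sets recorded as selections of $K_\nu$-intervals. ∎

### A.2 Conditioning in Fixed Dimension

*Proof of Theorem 4.1(a).* Apply Lemma A.1 to the union that defines $e$. The emitted sets partition the space, so $e$ is a disjoint union of some of them. It suffices to represent the restriction of $\mu_S$ to each emitted set and add the relevant results.

**Leaves.** Fix a leaf $\ell$ with base distribution $d$. For a product set $P$, let $P^\ell$ be the set of base values for which every event variable in the scope of $\ell$ lies in its factor of $P$.

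Since the transforms are monotone, a cut on any of these variables pulls back to at most one cut of the leaf's interval. Thus $K_\nu$ divides that interval into at most $1+|K_\nu|$ intervals, which we call *$\nu$-atoms*. For each call $\nu$ and each $\nu$-atom $J$, we build a node $[\nu,J]$ denoting the restriction of $d$ to $L_\nu^\ell\cap J$.

At the root, these nodes are truncations of $\ell$. If $P$ is a $K_\nu$-restriction of $L_\nu$, then $P^\ell$ is the union of the sets $L_\nu^\ell\cap J$ over some of the $\nu$-atoms $J$. This has two consequences.

- If $P$ is emitted at $\nu$, the restriction of $d$ to $P^\ell$ is a sum of nodes $[\nu,J]$.
- If $\nu'$ is a child of $\nu$, then each $\nu'$-atom $J'$ is a union of $\nu$-atoms, by property 3. So $[\nu',J']$ is a sum of nodes $[\nu,J]$ with $J\subseteq J'$. Each $J$ is used at most once per child.

A call thus costs $O_h(1+|K_\nu|)$ nodes, edges and time for each leaf. By property 4, the total over all calls and leaves is $O_h(s\,m^{h/2})$. This also covers sorting the root atoms.

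**Sums and Products.** For each emitted set $P$, make one copy of the internal nodes of $S$, and replace each leaf $\ell$ by its restriction to $P^\ell$. Restriction commutes with sums. Because $P$ is a product set, restriction also commutes with products over disjoint scopes. By induction, the copy denotes the restriction of $\mu_S$ to $P$. There are $O_h(m^{h/2})$ copies, each of size at most $s$. ∎

### A.3 Conditioning in Unrestricted Dimension

*Proof of Theorem 4.1(b).* Let $B_1,\dots,B_m$ be the boxes, and make all products binary. Write $B_j^v$ for the conjunction of the constraints of $B_j$ on the scope of $v$.

For each $\alpha\in\{0,1,*\}^m$ we build a node $v[\alpha]$. It denotes the restriction of $\mu_v$ to the set where $B_j^v$ holds if $\alpha_j=1$ and fails if $\alpha_j=0$. If $\alpha$ contains a $*$, then $v[\alpha]$ is the sum of the two nodes obtained by replacing its first $*$ with $0$ and with $1$. It remains to treat $\alpha\in\{0,1\}^m$.

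**Leaves.** Each $B_j^v$ pulls back to an interval. These intervals divide the leaf into at most $2m+1$ pieces, each with one pattern $\alpha$. Sum the pieces of each pattern.

**Sums.** If $v=\sum_uw_uu$, put $v[\alpha]=\sum_uw_u\,u[\alpha]$.

**Products.** If $v=a\otimes b$, then $B_j^v=B_j^a\wedge B_j^b$. Put $v[\alpha]=\sum a[\beta]\otimes b[\gamma]$, where the sum ranges over all choices with

$$(\beta_j,\gamma_j)=(1,1)\ \text{ if }\alpha_j=1,\qquad(\beta_j,\gamma_j)\in\{(0,*),(1,0)\}\ \text{ if }\alpha_j=0.$$

These cases are disjoint and exhaustive. Over all $\alpha$ there are exactly $3^m$ terms.

The cost is $O(3^m)$ per node or edge of $S$. Finally, sum the root nodes whose patterns $\alpha\in\{0,1\}^m$ satisfy $e$. ∎

## B Lower Bounds for Unrestricted Posteriors

We may delete edges of weight zero and unreachable nodes. A *parse tree* starts at the root, follows one child of each sum, and follows all children of each product. The measure of an SPE is the sum, over its parse trees, of a positive weight times the product of the tree's leaves. Since the children of a product have disjoint scopes, a node occurs at most once in a parse tree.

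### B.1 From Rank to Size

*Proof of Theorem 5.1.* Put $D=\lfloor\sqrt{s/10}\rfloor$. Then $D\ge hN\rho$ and $D^2\ge s/40$.

**The Prior.** Divide each unit interval of $[0,N)$ into $D\rho$ equal subintervals, labeled by *tags* $(u,r)\in\mathbb Z_D\times[\rho]$. A value of $x_i$ now has a cell $c_i=\lfloor x_i\rfloor$ and a tag.

Let $A_{i,u,r}$ be the uniform distribution of $x_i$ on the $N$ subintervals tagged $(u,r)$. It is a sum of $N$ uniform leaves. Using equal weights in every sum, define

$$Q_{g,u}=\bigoplus_{r\in[\rho]}\ \bigotimes_{x_i\in G_g}A_{i,u,r},\qquad S=\bigoplus_{u_1+u_2+u_3=0}Q_{1,u_1}\otimes Q_{2,u_2}\otimes Q_{3,u_3}.$$

With the subexpressions $Q_{g,u}$ shared, and since $h\ge3$ and $N\ge2$,

$$|S|\le(5D^2+1)+(3D+6D\rho+hD\rho)+hD\rho(2N+1)\le10D^2.$$

Call an assignment of tags *admissible* if all variables in each $G_g$ have a common tag $(u_g,r_g)$, and $u_1+u_2+u_3=0$. Under the posterior, the joint mass function of the cells and tags is proportional to

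$$T(c)\cdot\mathbf 1[\text{the tags are admissible}].\tag{1}$$

**Decomposing the Posterior.** Let $S'$ be any SPE for the posterior, with its products made binary. The posterior is absolutely continuous. A leaf with two variables in its scope would put positive mass on the graph of a measurable function, which is a null set. So all leaves of $S'$ are univariate. Replacing each value by its cell and tag gives an expression for (1) with the same graph.

Choose a variable $y_g\in G_g$ for each $g$. A product node $v=a\otimes b$ divides the variables into three *parts*: the scope of $a$, the scope of $b$, and the rest. Call $v$ *separating* if each part contains exactly one $y_g$.

Every parse tree contains exactly one separating node. Indeed, its nodes whose scopes contain at least two of the $y_g$ form a path from the root. The last node on that path is separating, and no other node is.

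Group the parse trees by their separating node. The choices below $a$, below $b$ and outside $v$ can be made independently. Hence

$$\mu_{S'}=\sum_{v=a\otimes b\ \text{separating}}\mu_a\otimes\mu_b\otimes\omega_v,\tag{2}$$

where $\omega_v$ is a nonzero nonnegative measure on the variables outside $v$. The support of each term is a product of three sets, one for each part, and it lies in the support of (1). This gives two facts.

1. *Each term fixes $(u_1,u_2,u_3)$.* These values can be read from $y_1,y_2,y_3$, which lie in different parts. They therefore range over a product set, and a nonempty product set on which $u_1+u_2+u_3=0$ is a single point.
2. *If the parts of a term are not $G_1,G_2,G_3$, then the term fixes some $r_g$.* In this case some variable of some $G_g$ lies in a different part from $y_g$. Their tags agree throughout a product set, so they are constant.

**Counting.** Fix $(u_1,u_2,u_3)$ with sum zero, and suppose that fewer than $\rho$ terms of (2) have this triple. For each of these terms to which fact 2 applies, record one fixed value $r_g$. Some $r\in[\rho]$ is not recorded.

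Set the tags in each group $G_g$ to $(u_g,r)$. The only terms of (2) that can remain nonzero have the chosen triple and the parts $G_1,G_2,G_3$. By (1), they sum to a positive multiple of $T$. This is a nonnegative decomposition of $T$ with fewer than $\rho$ terms, a contradiction.

Each of the $D^2$ triples therefore has at least $\rho$ separating nodes of its own. So $S'$ had at least $\rho D^2\ge\rho s/40$ edges before its products were made binary. ∎

### B.2 Events of Large Rank

*Proof of Theorem 5.2.* We apply Thm. 5.1 to four events. In each case, the assumed bound on $s$ implies $s\ge10(hN\rho)^2$. Only the part of an event inside $[0,N)^h$ matters.

**Part (a), Negative Event.** Let $q=\lfloor\sqrt{m/(2h)}\rfloor\ge2$ and $N=q^2$. Write $c_i=qa_i+b_i$ with $a_i,b_i\in[q]$. Let $e$ require $b_i=a_{i+1}$ for all $i$, with indices taken cyclically.

For fixed $i$ and $c_i$, a violation means that $x_{i+1}$ lies below or above $[qb_i,qb_i+q)$. So the complement of $e$ is a union of $2hq^2\le m$ boxes.

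Put $x_h$ in $G_3$, and assign the other variables alternately to $G_1$ and $G_2$. Cyclically adjacent variables then lie in different groups. On a product of three sets inside the support of $T$, each equality $b_i=a_{i+1}$ forces both of its sides to be constant. Each term of a decomposition thus covers at most one of the $q^h$ points in the support. Take $\rho=q^h$.

**Part (a), Positive Event.** Let $k=\lfloor h/2\rfloor$ and $N=\lfloor m/k\rfloor\geq 2$. Let $e$ say that $c_i=c_{k+i}$ for some $i\le k$. This is a union of $kN\le m$ boxes.

Put $G_1=\{x_1,\dots,x_k\}$, and divide the remaining variables into two nonempty groups. View $T$ as a matrix with rows indexed by $c_{G_1}$, fixing $c_h$ if $h$ is odd. Then $1-T=(J-I)^{\otimes k}$, where $J$ is the $N\times N$ all-ones matrix. This matrix is invertible, so $T$ has matrix rank at least $N^k-1$. Every term of a decomposition has matrix rank at most one. Take $\rho=N^k-1$.

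**Part (b), Negative Event.** Let $N=2$ and $h=3m$, with three consecutive groups of $m$ variables. Let $B_j$ require $c_j=c_{m+j}=c_{2m+j}=1$, and let $e$ be the complement of $\bigcup_jB_j$.

Consider the $3^m$ points of $e$ in which each of these triples has exactly one zero. Two distinct such points have, for some $j$, their zeros in different groups $g$ and $g'$. Take group $g$ from the second point and the other groups from the first. The result lies in $B_j$. So no term of a decomposition covers two of these points. Take $\rho=3^m$.

**Part (b), Positive Event.** Let $e=\bigcup_jB_j$, and fix all cells in $G_3$ to $1$. Then $1-T$ is the $m$th Kronecker power of the invertible matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Take $\rho=2^m-1$. ∎

## C Lower Bounds for Mixtures of Independent Variables

### C.1 Decomposing a Small Expression

Fix an integer $k\ge2$. For a nonempty set $I$ of coordinates, a *fan* on $I$ is a set of $k$ points of $[n]^I$ on which some coordinate takes $k$ distinct values. A *grid* is a set $F\times F'\subseteq[n]^h$, where $F$ and $F'$ are fans on complementary nonempty sets of coordinates.

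**Lemma C.1.** *Let $\mu$ be a measure on $[n]^h$ given by an expression of size $z$ with binary products and point-mass leaves. Then $\mu$ is the sum of a nonnegative combination of indicators of grids and a nonnegative measure supported on at most $(z+1)k^h$ points.*

*Proof.* Call a measure on $[n]^I$ *spread* if it is a nonnegative combination of indicators of fans. Call it *narrow* if each coordinate takes fewer than $k$ values on its support. A narrow measure has at most $k^{|I|}$ support points. When $I=\varnothing$, every measure is narrow and only zero is spread. We use two facts.

- *Every measure is a spread measure plus a narrow one.* While the support contains a fan, subtract the largest possible multiple of its indicator. The support shrinks at each step.
- *A spread measure times any measure on other coordinates is spread.* This holds because $F\times\{y\}$ is a fan whenever $F$ is.

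**Upward Pass.** Visit children before parents. At each node $v$, define a narrow measure $\eta_v$ and a spread measure $\xi_v$ by splitting

$$\eta_v+\xi_v=\begin{cases}\mu_v&\text{if $v$ is a leaf},\\ \sum_uw_u\eta_u&\text{if }v=\sum_uw_uu,\\ \eta_a\otimes\eta_b&\text{if }v=a\otimes b.\end{cases}$$

If $v$ has scope $I$ and $\deg v$ children, then $\xi_v$ has at most $\max(1,\deg v)\,k^{|I|}$ support points. The difference $\Delta_v=\mu_v-\eta_v$ satisfies

$$\Delta_v=\xi_v+\begin{cases}0&\text{at a leaf},\\ \sum_uw_u\Delta_u&\text{at a sum},\\ \Delta_a\otimes\mu_b+\eta_a\otimes\Delta_b&\text{at a product}.\end{cases}\tag{3}$$

By induction, every $\Delta_v$ is spread.

**Downward Pass.** We maintain a decomposition of $\mu$ into a grid part, a remainder, and terms $\omega_v\otimes\Delta_v$ for the unvisited nodes $v$. Here $\omega_v$ is a nonnegative measure on the coordinates outside $v$. Initially the remainder is $\eta_{\rm root}$, $\omega_{\rm root}=1$, and everything else is zero.

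Visit parents before children. At $v$, write $\omega_v=\omega'+\omega''$, with $\omega'$ spread and $\omega''$ narrow. Add $\omega'\otimes\Delta_v$ to the grid part. Expand $\omega''\otimes\Delta_v$ by (3), and add $\omega''\otimes\xi_v$ to the remainder. Each other term is a nonnegative measure times $\Delta_u$ for a child $u$, and we add that measure to $\omega_u$.

The visit adds at most $\max(1,\deg v)\,k^h$ support points to the remainder. Summing over $v$ and including $\eta_{\rm root}$ gives the bound. ∎

### C.2 A Statistic That Is Balanced on Grids

Put $p=\binom h2$, $\gamma=2^{-p}$, $\delta=\gamma/8$ and $k=\lceil4h\delta^{-2}\ln n\rceil$.

**Lemma C.2.** *For all large $n$, there is a set $U\subseteq[n]^h$ that is a union of at most $pn^2$ sets of the form $\{c_i=a,\ c_j=b\}$ and has the following property. Let $\pi$ be the uniform distribution on $U$ or on its complement. Every SPE with point-mass leaves that is within total variation distance $\delta$ of $\pi$ has size $\Omega_h(n^h/\log^hn)$.*

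*Proof.* Choose independent uniform signs $g_{ij}(a,b)$ for all $i<j$ and $a,b\in[n]$. Define

$$U=\{c:\ g_{ij}(c_i,c_j)=-1\text{ for some }i<j\},\qquad\chi(c)=\prod_{i<j}g_{ij}(c_i,c_j).$$

**Grids Have Small Bias.** Fix a grid $F\times F'$. Let $i$ and $j$ be coordinates that take $k$ distinct values on $F$ and on $F'$ respectively. The $k^2$ points of the grid use distinct entries of the sign table for the pair $\{i,j\}$. Conditional on all other tables, their values of $\chi$ are therefore independent uniform signs.

By Hoeffding's inequality, their average exceeds $\delta$ in absolute value with probability at most $2e^{-\delta^2k^2/2}\le2n^{-2hk}$. There are at most $2^hn^{hk}$ grids. So with probability $1-o(1)$, the average of $\chi$ on every grid has absolute value at most $\delta$.

**The Target Has Large Bias.** For each $c$, we have $\Pr[c\notin U]=\gamma$ and $\mathbb E\chi(c)=0$. Two points use disjoint sets of signs unless they agree in some coordinate, and at most a fraction $h/n$ of pairs do so. By Chebyshev's inequality, with probability $1-o(1)$ the complement of $U$ has density $\gamma+o(1)$ and the average of $\chi$ on $[n]^h$ is $o(1)$.

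Fix signs with all these properties. We have $\chi=1$ outside $U$, so the average of $\chi$ on $U$ is $-\gamma/(1-\gamma)+o(1)$. For large $n$ and either choice of $\pi$,

$$|\mathbb E_\pi\chi|\ge\gamma,\qquad\max_c\pi(c)\le\frac2{\gamma n^h}.$$

**Comparing the Two.** Let $\mu$ be within distance $\delta$ of $\pi$, given by an SPE of size $z$ with binary products. Let $Z$ be the support of the remainder in Lemma C.1. The grid part has mass at most one, so

$$\gamma-2\delta\le|\mathbb E_\mu\chi|\le\delta+\mu(Z)\le2\delta+\pi(Z).$$

Hence $\pi(Z)\ge\gamma/2$, and $(z+1)k^h\ge|Z|\ge\gamma^2n^h/4$. ∎

### C.3 From One Product to a Mixture

*Proof of Theorem 5.3.* Let $n=\lfloor\sqrt{m/p}\rfloor$, and take $U$ from Lemma C.2. Let $e$ be the event $(\lfloor x_1\rfloor,\dots,\lfloor x_h\rfloor)\in U$, which is a union of at most $m$ boxes. The argument for its complement is identical.

Put $M=\lfloor(s-1)/(2h+2)\rfloor$, and let $\lambda_t=t/(Mn^2)$ for $1\le t\le M$. Under $P_t$, let the variables be independent, each with density proportional to $e^{-\lambda_tx}$ on $[0,n)$. Let $S$ be the equal mixture of $P_1,\dots,P_M$. Its size is $1+M(2h+2)\le s$.

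**One Component.** The density of $P_t$ is within a factor $e^{h/n}$ of the uniform density. So, after rounding down, $P_t(\cdot\mid e)$ is within distance $\delta/2$ of $\pi$ for all large $n$, uniformly in $t$ and $M$.

Suppose that an SPE $R$ inherits its leaves from $P_t$ and is within distance $\delta/2$ of $P_t(\cdot\mid e)$. After rounding down, each leaf is a weighted sum of at most two point masses and one *run*. A run is the rounded marginal of $P_t$ restricted to consecutive integers.

All runs can be built from point masses with $O(hn^2)$ nodes and edges, by extending a shorter run by one point. This gives an SPE of size $O(|R|+hn^2)$ with point-mass leaves, within distance $\delta$ of $\pi$. Since $h\ge3$, Lemma C.2 yields

$$|R|=\Omega_h(n^h/\log^hn).\tag{4}$$

As $\delta/2=2^{-p-4}$, this proves the statement about approximation.

**Separating the Components.** Let $S'$ be an exact SPE for $\mu_S(\cdot\mid e)$, with inherited leaves and binary products. Give a leaf the color $t$ if it is a truncation of a leaf of $P_t$. A parse tree with leaf colors $(t_1,\dots,t_h)$ has density equal to a positive multiple of $\exp(-\sum_i\lambda_{t_i}x_i)$ on a box of positive volume, and zero elsewhere.

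Subdivide the cube at all integers and all leaf endpoints. On each open cell, the exponentials belonging to distinct color tuples are linearly independent. In the posterior density, only the constant tuples $(t,\dots,t)$ occur. Since parse trees have positive coefficients, every parse tree has a single color. Comparing the remaining coefficients shows that the parse trees of color $t$ sum to a positive multiple of $P_t(\cdot\mid e)$.

A node whose scope omits some variable cannot occur in parse trees of two colors. Otherwise, exchanging the subtrees below it would give a parse tree of mixed color. The same then holds for every product node, because the scopes of its children omit variables.

Each parse tree contains exactly one product node of full scope. Let $R_t$ be a new sum over the full-scope products of color $t$, each weighted by the probability of reaching it from the root. Then $R_t$ is an SPE for $P_t(\cdot\mid e)$ that inherits its leaves from $P_t$. The expressions $R_t$ share no nodes, so $\sum_t|R_t|\le3|S'|$.

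Applying (4) to each of the $M=\Omega_h(s)$ components gives $|S'|=\Omega_h(s\,m^{h/2}/\log^hm)$. ∎

**Remark C.3.** Lemma C.1 also sharpens [3, Thm. 7]. By [3, Lemma 8], there are $n$-vertex graphs with $m=\Theta(n^2)$ edges, $\Omega_h(n^h)$ cliques of size $h$, and no $K_{k,k}$ for $k=\lceil3\log_2n\rceil$. A grid of ordered $h$-cliques would give a $K_{k,k}$. So for any union-product circuit representing these cliques, read with unit weights, the grid part in Lemma C.1 vanishes. The circuit therefore has size $\Omega_h(m^{h/2}/\log^hm)$, in place of $\Omega_h(m^{h/2}/\log^{3h-1}m)$.
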